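\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,tcolorbox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Minimax Error of Entrywise Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines, with the exact leading constant, how many dimensions
are needed to reproduce an $n\times n$ table of inner products of unit vectors.
For entrywise error $\epsilon$, the worst-case approximate rank is
$(2+o(1))\epsilon^{-2}\log(\epsilon^2n)$ whenever $\epsilon\to0$ and
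$\epsilon^2n\to\infty$, with no other relation between the parameters.

The lower bound applies to every low-rank matrix. Rows and columns may be
embedded by different nonlinear, data-dependent maps, with vectors of any
length. For each fixed $p>2$ we also find the minimax $p$-th moment of the
error at rank $m$. It is asymptotically that of a Gaussian of variance $1/m$.

The proof rests on two structural facts. A bounded matrix of low rank has a
large submatrix of small factorization norm, and a bounded matrix of small
factorization norm correlates only weakly with well-spread bilinear forms in
random points.
\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

Kernel matrices, user--item preferences and query--document scores are all
\emph{tables of inner products},
\begin{align}\label{eq:table}
M_{ij}=\ip{x_i}{y_j},\qquad |x_i|\le1,\quad |y_j|\le1,\qquad 1\le i,j\le n,
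\end{align}
where the vectors may have any dimension. Random features, matrix factorization
and two-tower models replace such a table by
\begin{align}\label{eq:approx}
\widetilde M_{ij}=\ip{f_i}{g_j}\approx M_{ij},\qquad f_i,g_j\in\R^m .
\end{align}
The least $m$ that makes every entry correct to within $\epsilon$ is the
\emph{approximate rank} of $M$~\cite{alsv}. Let $R(n,\epsilon)$ be its largest
value over the tables \eqref{eq:table}.

The Johnson--Lindenstrauss lemma~\cite{jl} gives
$R(n,\epsilon)=O(\epsilon^{-2}\log n)$. This estimate connects norm-based and
rank-based complexity in learning theory~\cite{ss,alsv}, and Udell and
Townsend~\cite{ut} used it to explain why large data matrices tend to be nearly
of low rank. Alon and Klartag~\cite[Theorem~1.2]{ak} improved it to
$O(\epsilon^{-2}\log(2+\epsilon^2n))$. In the other direction,
Alon~\cite{alon} proved that the identity matrix needs rank
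$\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$. For a \emph{single} Euclidean
embedding, Larsen and Nelson~\cite{ln} and Alon and Klartag~\cite{ak} proved
lower bounds of order $\epsilon^{-2}\log(2+\epsilon^2n)$, which
Jain~\cite{jain} recently matched in the full range of parameters. None of
these results identifies a leading constant. An exact constant is known for
\emph{oblivious linear} maps~\cite{bgk}, but it does not constrain factors that
are fitted to the data.

We settle the following question.
\begin{center}
\begin{tcolorbox}[arc=3mm,colback=white]
What is the worst-case error of the best rank-$m$ approximation
\eqref{eq:approx}, including its leading constant?
\end{tcolorbox}
\end{center}
The difficulty lies in the freedom that \eqref{eq:approx} leaves. A Euclidean
embedding must keep the norms of the points, so its vectors are short. Here
$f_i$ and $g_j$ can be long, and can be unrelated nonlinear functions of the
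data. The identity matrix is of little help, since a sharp bound for it would
settle the long-standing problem of packing nearly orthogonal vectors.

\subsection{Our Contribution}

\begin{description}
\item[(a)] \textbf{The exact constant for approximate rank.} It equals $2$,
from small constant $\epsilon$ down to $\epsilon\gg n^{-1/2}$.
\item[(b)] \textbf{Exact constants for moments of the error.} For every fixed
$p>2$, a Rademacher projection supplemented by $o(m)$ principal components is
asymptotically minimax among all methods.
\item[(c)] \textbf{A passage from rank to norm.} An entropy maximization finds
a large submatrix on which an arbitrary bounded low-rank matrix has short
factors.
\item[(d)] \textbf{A hereditary hard instance.} We construct a table that stays
hard after an adversary deletes most of its rows and columns.
\end{description}
The new content is in the lower bounds. The upper bound in (a) follows the
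convex-geometric route of~\cite{cp,ak}, with the constants tracked.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the published facts that we
use. Section~\ref{sec:results} states the results and compares them with
earlier bounds, and Section~\ref{sec:concl} concludes. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $|x|$ is the Euclidean norm, and $\avg$ is the
arithmetic mean. The \emph{entrywise norms} of a matrix are normalized:
$\|Z\|_p=(\avg_{ij}|Z_{ij}|^p)^{1/p}$ and $\|Z\|_\infty=\max_{ij}|Z_{ij}|$. For
a random variable, $\|\cdot\|_p$ is the $L_p$ norm. We write $p'$ for the
conjugate exponent and $c_p=\|\mathsf N(0,1)\|_p$.

The Frobenius, nuclear and operator norms $\|\cdot\|_F$, $\|\cdot\|_*$,
$\|\cdot\|_\op$ are the usual ones. We denote by $\tail_s(X)$ the Frobenius
distance from $X$ to the matrices of rank at most $s$. The singular value
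decomposition gives
\begin{align}\label{eq:elementary}
\tr X\le\sqrt{\rank X}\,\|X\|_F,\qquad \tail_s(X)\le\|X\|_*/\sqrt s .
\end{align}

The \emph{factorization norm} $\gamma_2(Z)$ is the minimum of
$\max_i|f_i|\cdot\max_j|g_j|$ over all factorizations $Z_{ij}=\ip{f_i}{g_j}$.
It is a norm, it does not increase on submatrices, and \eqref{eq:table} says
that $\gamma_2(M)\le1$. We use two of its properties.
\begin{description}
\item[(F1)] $\gamma_2(Z)\le\sqrt{\rank Z}\,\|Z\|_\infty$~\cite{lmss}.
\item[(F2)] Grothendieck's inequality (see~\cite{lmss}): if $\gamma_2(Z)\le1$,
then $\sum Z_{ij}K_{ij}\le2\max\sum a_ic_jK_{ij}$ for every real matrix $K$,
the maximum being over signs $a_i,c_j$.
\end{description}

Let $w$ be a \emph{standard Gaussian vector}. A \emph{Gaussian matrix} has
independent $\mathsf N(0,1)$ entries.
\begin{description}
\item[(F3)] For a Borel set $\mathcal A$,
$\E\exp(\dist(w,\mathcal A)^2/4)\le1/\Prb[w\in\mathcal A]$~\cite{maurey}.
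\item[(F4)] $\Prb[\max_j|\ip w{y_j}|\le t]\ge\prod_j\Prb[|\ip w{y_j}|\le t]$
for any vectors $y_j$~\cite{sidak}.
\item[(F5)] If $T$ is a closed set of unit vectors and
$\E\max_{z\in T}\ip wz<\sqrt{m-1}$, then some matrix $G$ with $m$ rows has
$\ker G\cap T=\emptyset$~\cite{gordon}.
\end{description}

\emph{Spherical harmonics} enter through the Funk--Hecke and Laplace
formulas~\cite{ah}. Let $s\ge3$ and let $\rho$ be the inner product of two
independent uniform points of $S^{s-1}$. Its density is proportional to
$(1-t^2)^{(s-3)/2}$. Let $P_\ell$ be the orthogonal polynomials of this law,
with $P_\ell(1)=1$.
\begin{description}
\item[(F6)] The integral operator with kernel $\phi(\ip xy)$ multiplies
harmonics of degree $\ell$ by $\E\phi(\rho)P_\ell(\rho)$. Moreover,
$P_\ell(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\omega)^\ell$, where $\omega$ is a
coordinate of a uniform point of $S^{s-2}$.
\end{description}

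Finally, \emph{symmetrization and contraction}~\cite{blm} give the following.
\begin{description}
\item[(F7)] For i.i.d.\ points $u_i$, independent uniform signs $\sigma_i$ and
a class of integrable functions $F$,
\[
\E\sup_F\avg_i|F(u_i)|\le\sup_F\E|F(u_1)|+2\,\E\sup_F\avg_i\sigma_iF(u_i).
\]
\end{description}

\section{Results}\label{sec:results}

\subsection{Main Result}

Define the minimax error of rank-$m$ approximation by
\[
\mathcal E_p(n,m)=\sup_{M\in\R^{n\times n},\ \gamma_2(M)\le1}\
\inf_{\rank\widetilde M\le m}\|M-\widetilde M\|_p .
\]

\begin{theorem}[Sharp Minimax Error]\label{thm:main}
Suppose that $n/m\to\infty$ and $m/\log n\to\infty$. Then:
\begin{description}
\item[(a)] the maximal error satisfies
\[
\mathcal E_\infty(n,m)=(1+o(1))\sqrt{\frac{2\log(n/m)}{m}};
\]
\item[(b)] for every fixed $2<p<\infty$,
\[
\mathcal E_p(n,m)=(1+o(1))\frac{c_p}{\sqrt m}.
\]
\end{description}
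\end{theorem}

\begin{corollary}[Approximate Rank]\label{cor:rank}
If $\epsilon\to0$ and $\epsilon^2n\to\infty$, then
\[
R(n,\epsilon)=(2+o(1))\,\epsilon^{-2}\log(\epsilon^2n).
\]
The same holds when $M$ is restricted to positive semidefinite matrices with
diagonal at most $1$.
\end{corollary}
\begin{proof}
Fix $c>0$ and take $m=\lceil c\epsilon^{-2}\log(\epsilon^2n)\rceil$. Then
Theorem~\ref{thm:main} applies, $\log(n/m)\sim\log(\epsilon^2n)$, and so
$\mathcal E_\infty(n,m)\sim\epsilon\sqrt{2/c}$. Let $c$ approach $2$ from
either side. For the last claim, a table \eqref{eq:table} of size
$\lfloor n/2\rfloor$ is a submatrix of the Gram matrix of its vectors, and
halving $n$ does not change the asymptotics.\qed
\end{proof}

The hard table is block diagonal. Each block holds the inner products of
Gaussian points whose dimension is a small fraction of $m$. Figure~\ref{fig:map}
shows how a lower bound is extracted from it.

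\begin{figure}[ht]
\centering
\begin{tabular}{c}
\fbox{Error matrix $\widetilde M-M$ with small entries and low rank}\\[2pt]
$\downarrow$ pass to a submatrix (Lemma~\ref{lem:rect})\\[2pt]
\fbox{Each error block has small factorization norm}\\[2pt]
$\downarrow$ test against random points
(Theorems~\ref{thm:bilinear} and~\ref{thm:hereditary})\\[2pt]
\fbox{The bilinear part of each error block is small, up to low rank}\\[2pt]
$\downarrow$ assemble the blocks\\[2pt]
\fbox{A matrix of rank about $m$ has a large trace and a small Frobenius norm}
\end{tabular}
\caption{Outline of the lower bound in Theorem~\ref{thm:main}. The last step is
the rank--trace inequality, used as in~\cite{alon}.}
\label{fig:map}
\end{figure}

\subsection{Techniques: From Rank to Factorization Norm}

When $\epsilon$ is constant and $n\to\infty$, the bound $\sqrt m$ from (F1) is
too weak for our purpose. In that regime, however, we can afford to discard
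almost all rows and columns.

\begin{lemma}\label{lem:rect}
Let $\|Z\|_\infty\le1$, $\rank Z\le m$ and $h>0$. Then $Z$ has a submatrix $Z'$
that keeps at least a fraction $e^{-2h}/2$ of the rows and of the columns, and
satisfies $\gamma_2(Z')\le2m/h+3$.
\end{lemma}

This is a relative of the density-increment arguments used for the log-rank
conjecture~\cite{lovett,st}. A small factorization norm is useful because it
prevents a matrix from overfitting a random sample. The next lemma is a version
of the sampling bounds for the cut norm~\cite{advkk,rv}.

\begin{lemma}\label{lem:sample}
Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be independent i.i.d.\ samples. Let
$\kappa(u,v)$ be square integrable, and let $\|\kappa\|_\op$ be the norm of its
integral operator between the two $L_2$ spaces. Then
\[
\E\sup_{\gamma_2(Z)\le1}\bigl|\avg_{ij}Z_{ij}\kappa(u_i,v_j)\bigr|
\le2\|\kappa\|_\op+8\|\kappa\|_2/\sqrt N .
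\]
\end{lemma}

\subsection{Techniques: Bilinear Chaoses}

Let $b=Js$ with $s\ge3$, and split $u\in\R^b$ into $J$ pieces $u^a\in\R^s$. For
independent standard Gaussian $u,v\in\R^b$ put
\[
\zeta_a(u,v)=\sqrt s\,\frac{\ip{u^a}{v^a}}{|u^a|\,|v^a|},\qquad a=1,\dots,J .
\]
These variables are independent and symmetric, with variance one. Viewed as an
operator, every odd function of them is nearly linear.

\begin{lemma}\label{lem:kernel}
Let $\varphi=\varphi(\zeta)$ be bounded and odd. Put $\beta=\E[\varphi\,\zeta]$
and $\kappa=\varphi-\ip\beta\zeta$. Then $|\beta|\le\|\varphi\|_2$,
$\|\kappa\|_2\le\|\varphi\|_2$, and
\[
\|\kappa\|_\op\le C_J\,s^{-3/2}\,\E\bigl[|\varphi|(1+|\zeta|)^3\bigr],
\]
where $C_J$ depends only on $J$.
\end{lemma}

The next two theorems share the following setting. Fix $J$,
$\delta\in(0,\frac12)$ and $p\in(2,\infty]$, and let
\begin{align}\label{eq:setting}
s\to\infty,\qquad b=Js,\qquad N/s\to\infty,\qquad 1\le\Gamma=O(\sqrt s).
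\end{align}
For $p<\infty$ put $\lambda=(1-\delta)c_p$. For $p=\infty$ let $\lambda$
satisfy
\begin{align}\label{eq:lambda}
\lambda\to\infty,\qquad \lambda^2\le2(1-\delta)\log(N/s),\qquad
\Gamma\lambda^3=o(s^{3/2}).
\end{align}
Call a pair $U,V\in\R^{N\times b}$ \emph{good} if $U^\top U/N$ and $V^\top V/N$
are within $(b/N)^{1/4}$ of the identity in operator norm, and every
$N\times N$ matrix $Z$ with $\|Z\|_p\le1$ and $\gamma_2(Z)\le\Gamma$ satisfies
\begin{align}\label{eq:good}
\tail_s\bigl(U^\top ZV/N^2\bigr)\le(1+3\delta)/\lambda .
\end{align}
The matrix $U^\top ZV/N^2$ is the \emph{bilinear part} of $Z$ with respect to
the rows of $U$ and $V$.

\begin{theorem}[Bilinear Parts Are Small]\label{thm:bilinear}
Two independent Gaussian matrices form a good pair with probability $1-o(1)$.
\end{theorem}

The rows kept by Lemma~\ref{lem:rect} depend on the approximation, so they are
not a Gaussian sample. They are nevertheless close to a good configuration.

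\begin{theorem}[Goodness Survives Deletions]\label{thm:hereditary}
Fix $r$, and let $n_0\ge N$ satisfy $\log(n_0/N)=o(s)$. Let $U_k,V_k$, for
$k\le r$, be independent $n_0\times b$ Gaussian matrices. With probability
$1-o(1)$ the following holds. For every choice of $N$-row submatrices
$\bar U_k,\bar V_k$ there are matrices $U_k',V_k'$ such that all $r^2$ pairs
$(U_k',V_l')$ are good and, uniformly over the choice,
\begin{align}\label{eq:signal}
\tail_s\bigl(U_k'^\top\bar U_k\bar V_k^\top V_k'/N^2-I_b\bigr)=o(\sqrt b)
\qquad\text{for all }k.
\end{align}
\end{theorem}

\subsection{Numerical Comparison}

Table~\ref{tab:compare} places Corollary~\ref{cor:rank} among the earlier
bounds. For a plain random projection, the union bound over $n^2$ entries asks
for about $4\epsilon^{-2}\log n$ dimensions even when the inner products vanish.
The optimal scheme projects only the vectors $y_j$ and then fits each $f_i$ by a
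linear program. By Theorem~\ref{thm:main}, also fitting the $g_j$ gains nothing
in the worst case, to leading order.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Source & Dimension & Scope\\
\midrule
\cite{ut} & $\le\lceil72\,\epsilon^{-2}\log(2n+1)\rceil$
  & subclass $\|M\|_\op\le1$\\
\cite{ak} & $O(\epsilon^{-2}\log(2+\epsilon^2n))$ & all tables \eqref{eq:table}\\
\cite{alon} & $\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$
  & arbitrary factors\\
\cite{ln,ak} & $\Omega(\epsilon^{-2}\log(2+\epsilon^2n))$
  & one Euclidean embedding\\
\textbf{this paper} & $(2+o(1))\,\epsilon^{-2}\log(\epsilon^2n)$
  & both bounds, arbitrary factors\\
\bottomrule
\end{tabular}
\caption{Dimension for entrywise error $\epsilon$, where
$n^{-1/2}\ll\epsilon\ll1$.}
\label{tab:compare}
\end{table}

In part (b) the constants are, for example, $c_4=3^{1/4}\approx1.32$ and
$c_6=15^{1/6}\approx1.57$. The condition $p>2$ cannot be dropped. The singular
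values of $M/n$ sum to at most $1$, so truncating them gives
$\mathcal E_2(n,m)\le1/(2\sqrt m)$. Since $c_2=1$, the minimax constant jumps
at $p=2$.

\section{Conclusions}\label{sec:concl}

We found the leading constant in the worst-case error of low-rank approximation
of inner-product tables, for the maximal error and for every moment above the
second. Schemes built on random projections attain these constants, so no
learned embedding has an asymptotically better worst-case guarantee. The
results are asymptotic, and we did not optimize the rate of convergence. They
do not give the exact answer for a fixed $\epsilon$, for $m$ proportional to
$n$, or for $p<2$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rect}}

Let $Z$ be $n_1\times n_2$. Choose probability vectors $\mu,\nu$ that maximize
\[
h\,\mu^\top Z\nu+H(\mu)+H(\nu),
\]
where $H$ is the Shannon entropy. Optimality in $\mu$ alone gives
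$\mu_i\propto\exp(h(Z\nu)_i)$. Hence $0<\mu_i\le e^{2h}/n_1$, and likewise
$0<\nu_j\le e^{2h}/n_2$.

Take $a\in L_2(\mu)$ and $c\in L_2(\nu)$ of mean zero and norm one. Along the
curve $\mu_i(1+ta_i)$, $\nu_j(1+tc_j)$, the second derivative of the objective
at $t=0$ is
\[
2h\sum_{ij}\mu_i\nu_j\,a_iZ_{ij}c_j-2\le0 .
\]
So the centered matrix $Z^\circ=(I-\mathbf1\mu^\top)Z(I-\nu\mathbf1^\top)$ is
the kernel of an operator $L_2(\nu)\to L_2(\mu)$ of norm at most $1/h$. Its rank
is at most $m$, so its singular values sum to at most $m/h$. Giving the square
root of each singular value to either side, we obtain
\[
Z^\circ_{ij}=\ip{f_i}{g_j},\qquad
\sum_i\mu_i|f_i|^2=\sum_j\nu_j|g_j|^2\le m/h .
\]
Keep the rows with $|f_i|^2\le2m/h$ and the columns with $|g_j|^2\le2m/h$. The
kept rows have $\mu$-measure at least $\frac12$, so there are at least
$n_1e^{-2h}/2$ of them, and similarly for the columns. On this submatrix
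$\gamma_2(Z^\circ)\le2m/h$. Finally,
\[
(Z-Z^\circ)_{ij}=(Z\nu)_i+(\mu^\top Z)_j-\mu^\top Z\nu
\]
is a sum of three matrices, each with $\gamma_2\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}

For $c\in\{\pm1\}^N$ put $F_c(u)=\avg_jc_j\kappa(u,v_j)$. By (F2), the supremum
in the lemma is at most $2\max_c\avg_i|F_c(u_i)|$. We have
\[
\E\max_c\avg_i\sigma_iF_c(u_i)
=\E\avg_j\bigl|\avg_i\sigma_i\kappa(u_i,v_j)\bigr|\le\|\kappa\|_2/\sqrt N .
\]
So (F7), applied conditionally on the $v_j$, gives
\[
\E\max_c\avg_i|F_c(u_i)|\le\E\max_c\E_u|F_c(u)|+2\|\kappa\|_2/\sqrt N .
\]
For a measurable $a(u)$ with $|a|\le1$ put $G_a(v)=\E_u[a(u)\kappa(u,v)]$. Then
\[
\max_c\E_u|F_c(u)|=\sup_a\avg_j|G_a(v_j)| .
\]
Here $\E_v|G_a(v)|\le\|\kappa\|_\op$ and
\[
\E\sup_a\avg_j\sigma_jG_a(v_j)
=\E\bigl|\avg_j\sigma_j\kappa(u,v_j)\bigr|\le\|\kappa\|_2/\sqrt N .
\]
A second use of (F7) finishes the proof.\qed

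\subsection{Proof of Lemma~\ref{lem:kernel}}

The $\zeta_a$ are orthonormal, so $\ip\beta\zeta$ is an orthogonal projection
of $\varphi$. This gives the first two bounds.

The kernels depend only on the directions of the pieces, so we may regard them
as kernels on $(S^{s-1})^J$. Apply (F6) in each factor. The kernel $\varphi$
multiplies a product of harmonics of degrees $\ell_1,\dots,\ell_J$ by
\begin{align}\label{eq:multiplier}
\E\Bigl[\varphi(\zeta)\prod_aP_{\ell_a}(\zeta_a/\sqrt s)\Bigr].
\end{align}
This vanishes when $\sum_a\ell_a$ is even, because $\varphi$ is odd. By
orthogonality of the $P_\ell$, the kernel $\ip\beta\zeta$ has the same
multipliers as $\varphi$ when $\sum_a\ell_a=1$, and zero multipliers otherwise.
Hence $\|\kappa\|_\op$ is the supremum of the absolute values of
\eqref{eq:multiplier} over $\sum_a\ell_a\ge3$.

Fix $\zeta$, and let
$z_a=\zeta_a/\sqrt s+\mathrm i\sqrt{1-\zeta_a^2/s}\,\omega_a$ with independent
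$\omega_a$ as in (F6). Then $|z_a|\le1$, $|z_a|\le|\zeta|/\sqrt s+|\omega_a|$
and $\E|\omega_a|^3=O(s^{-3/2})$. For $\sum_a\ell_a\ge3$ it follows that
\[
\Bigl|\prod_aP_{\ell_a}(\zeta_a/\sqrt s)\Bigr|
\le\E_\omega\prod_a|z_a|^{\ell_a}
\le\E_\omega\max_a|z_a|^3
\le C_Js^{-3/2}(1+|\zeta|)^3 .
\]
Insert this into \eqref{eq:multiplier}.\qed

\subsection{Proof of Theorem~\ref{thm:bilinear}}

\paragraph{Step 1: test functions.}
For each unit vector $\alpha\in\R^J$ with nonnegative entries we construct an
odd function $\varphi$. With $\beta=\beta(\alpha)$ and $\kappa$ as in
Lemma~\ref{lem:kernel}, it will satisfy, uniformly in $\alpha$ and for large
$s$,
\begin{align}\label{eq:tests}
\|\varphi\|_{p'}=1,\quad \ip\alpha\beta\ge\lambda,\quad |\beta|\le B,\quad
\Gamma\bigl(\|\kappa\|_\op+\|\kappa\|_2/\sqrt N\bigr)=o(1),
\end{align}
where $B=O(\lambda)$. Note that $\lambda=o(\sqrt s)$ in both cases below.

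For $p<\infty$ put $\xi=\ip\alpha\zeta$ and
$\varphi=\operatorname{sgn}(\xi)|\xi|^{p-1}/\|\xi\|_p^{p-1}$. Then
$\|\varphi\|_{p'}=1$ and $\ip\alpha\beta=\|\xi\|_p$. As $s\to\infty$, the
vector $\zeta$ converges in law to $\mathsf N(0,I_J)$ and each of its moments
stays bounded. Hence $\|\xi\|_p\to c_p$ uniformly in $\alpha$, and
$\|\varphi\|_2=O(1)$. Lemma~\ref{lem:kernel} gives
$\|\kappa\|_\op=O(s^{-3/2})$, and \eqref{eq:tests} follows from
\eqref{eq:setting}.

For $p=\infty$ put
\[
\mathcal Q=\prod_a[\lambda\alpha_a,\lambda\alpha_a+1],\qquad
\varphi=\frac{\mathbf1_{\mathcal Q}-\mathbf1_{-\mathcal Q}}
{2\,\Prb[\zeta\in\mathcal Q]} .
\]
Then $\|\varphi\|_1=1$ and $\beta=\E[\zeta\mid\zeta\in\mathcal Q]$ lies in
$\mathcal Q$. So $\ip\alpha\beta\ge\lambda$ and $|\beta|\le\lambda+\sqrt J$.
By Lemma~\ref{lem:kernel} and \eqref{eq:lambda},
$\Gamma\|\kappa\|_\op=O(\Gamma\lambda^3s^{-3/2})=o(1)$. The density of
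$\zeta_a$ is $((2\pi)^{-1/2}+o(1))(1-z^2/s)^{(s-3)/2}$, and every point of
$\mathcal Q$ has squared norm at most $(\lambda+\sqrt J)^2=o(s)$. Therefore
\[
\|\varphi\|_2^2=\frac1{2\,\Prb[\zeta\in\mathcal Q]}
\le e^{(1+o(1))\lambda^2/2}\le(N/s)^{1-\delta+o(1)} .
\]
Since $\Gamma^2=O(s)$, we get $\Gamma\|\kappa\|_2/\sqrt N\to0$.

\paragraph{Step 2: one bilinear form.}
Let $\mathcal T$ be the set of all matrices
\[
\Theta=s^{-1/2}\,P^\top\diag(\beta_1I_s,\dots,\beta_JI_s)\,Q,
\]
where $P,Q$ are orthogonal and $\beta=\beta(\alpha)$ for some $\alpha$. They
satisfy $\|\Theta\|_F\le B$ and $\|\Theta\|_\op\le B/\sqrt s$. Write $u_i,v_j$
for the rows of $U,V$, and define
\[
S_\Theta(U,V)=\sup\bigl\{\avg_{ij}Z_{ij}\,u_i^\top\Theta v_j:\
\|Z\|_p\le1,\ \gamma_2(Z)\le\Gamma\bigr\}\ge0 .
\]
We claim that $\E S_\Theta\le1+o(1)$, uniformly over $\mathcal T$. By rotation
invariance we may take $P=Q=I$. Then
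\[
u^\top\Theta v=\varphi-\kappa+\psi,\qquad
\psi=\sum_a\beta_a\zeta_a\bigl(|u^a||v^a|/s-1\bigr).
\]
The lengths are independent of $\zeta$, and $(\E|u^a|)^2\ge s-1$. So
$\|\psi\|_2^2\le2|\beta|^2/s=o(1)$. We bound the three terms in turn. By the
H\"older and Jensen inequalities, $\varphi$ contributes at most
$\|\varphi\|_{p'}=1$ to $\E S_\Theta$. By Lemma~\ref{lem:sample} and
\eqref{eq:tests}, $\kappa$ contributes $o(1)$. Since $\|Z\|_2\le1$, the term
$\psi$ contributes at most $\|\psi\|_2$. This proves the claim.

\paragraph{Step 3: all bilinear forms.}
Let $\mathcal G$ be the set of pairs that satisfy the operator-norm condition in
the definition of goodness. The standard bound
$\|U^\top U/N-I\|_\op=O(\sqrt{b/N})$ shows that $\mathcal G$ has probability
$1-o(1)$. On $\mathcal G$ we have $\|U\|_\op,\|V\|_\op\le2\sqrt N$. Also
$\avg_{ij}Z_{ij}X_{ij}\le\|X\|_F/N$ for every admissible $Z$ and every $X$.
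Hence, on $\mathcal G$ and in Frobenius norms, $S_\Theta(U,V)$ is
$4$-Lipschitz in $\Theta$ and $3B/\sqrt{sN}$-Lipschitz in $(U,V)$.

By Markov's inequality, the set
$\mathcal A=\mathcal G\cap\{S_\Theta\le1+\delta\}$ eventually has probability
at least $\delta/3$. A pair in $\mathcal G$ with $S_\Theta>1+2\delta$ is at
distance at least $\delta\sqrt{sN}/(3B)$ from $\mathcal A$. So (F3) gives
\[
\Prb[\mathcal G\cap\{S_\Theta>1+2\delta\}]
\le\frac3\delta\exp\Bigl(-\frac{\delta^2sN}{36B^2}\Bigr).
\]
The set $\mathcal T$ contains a $\delta/4$-net of size at most
$(1+8B/\delta)^{b^2}$. A union bound over the net has total $o(1)$, because
$b=O(s)$, $N/s\to\infty$ and $B^2=O(\log(N/s))$. Thus, with probability
$1-o(1)$, the pair lies in $\mathcal G$ and $S_\Theta\le1+3\delta$ for all
$\Theta\in\mathcal T$.

\paragraph{Step 4: flattening the singular values.}
Take such a pair and an admissible $Z$. Write
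$X=U^\top ZV/N^2=P^\top\diag(\tau_1,\dots,\tau_b)Q$ with
$\tau_1\ge\dots\ge\tau_b\ge0$. Cut the singular values into $J$ consecutive
groups of size $s$, and let $\bar\tau\in\R^J$ be the vector of group means.
Every value in group $a+1$ is at most $\bar\tau_a$, so
$\tail_s(X)\le\sqrt s\,|\bar\tau|$. If $\bar\tau\ne0$, form $\Theta$ from $P$,
$Q$ and $\alpha=\bar\tau/|\bar\tau|$. Then
\[
1+3\delta\ge\avg_{ij}Z_{ij}u_i^\top\Theta v_j=\tr(\Theta^\top X)
=\sqrt s\,\ip\beta{\bar\tau}\ge\lambda\sqrt s\,|\bar\tau| ,
\]
which proves \eqref{eq:good}.\qed

\subsection{Proof of Theorem~\ref{thm:hereditary}}

Let $\mathcal A\subset\R^{2rNb}$ be the set of tuples $(U_k',V_k')_{k\le r}$
for which all $r^2$ pairs are good. By Theorem~\ref{thm:bilinear}, its Gaussian
measure is eventually at least $\frac12$. A fixed choice of rows yields a
standard Gaussian vector in $\R^{2rNb}$, and there are at most
$(en_0/N)^{2rN}$ choices. Put
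\[
\Delta^2=9rN\log(en_0/N)=o(Nb).
\]
By (F3), the probability that some choice is at distance $\Delta$ or more from
$\mathcal A$ is at most $2(en_0/N)^{2rN}e^{-\Delta^2/4}=o(1)$.

Outside this event, take a tuple in $\mathcal A$ within distance $\Delta$ of
the given submatrices. Put $F=U_k'^\top\bar U_k/N-I$ and
$F'=V_k'^\top\bar V_k/N-I$. Then
\[
\|F\|_F\le\sqrt b\,(b/N)^{1/4}+2\Delta/\sqrt N=o(\sqrt b),
\]
and the same holds for $F'$. The matrix in \eqref{eq:signal} equals
$F+F'^\top+FF'^\top$. Its nuclear norm is at most
$\sqrt b\,(\|F\|_F+\|F'\|_F)+\|F\|_F\|F'\|_F=o(b)$. Now apply
\eqref{eq:elementary}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $L=\log(n/m)$, so that $L\to\infty$ and $L=o(m)$. We first prove both lower
bounds together, and then the two upper bounds.

\paragraph{Step 1: the hard table.}
Fix an integer $r\ge2$ and $\delta\in(0,\frac12)$. Implicit constants may depend
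on $r,\delta,p$. Set
\[
\theta=\tfrac12-\tfrac1p>0,\quad J=r^3,\quad s=\lfloor mr^{\theta-4}\rfloor,
\quad b=Js,\quad d=rb,\quad n_0=\lfloor n/r\rfloor .
\]
Then $b\le mr^{\theta-1}\le m$, $d/m\to r^\theta$ and $2r^2s\le2m/r$. For
$p<\infty$ take
\[
N=\lceil(1-\delta)n_0\rceil,\qquad \Gamma=(r/\delta)\sqrt{2m},\qquad
\lambda=(1-\delta)c_p .
\]
For $p=\infty$ take $h=\delta L/(5r)$ and
\[
N=\lceil me^{(1-\delta)L}\rceil,\quad
\Gamma=\min\{\sqrt{2m},\,4m/h+3\},\quad \lambda=(1-\delta)\sqrt{2L}.
\]
In the second case $\log(N/s)\ge(1-\delta)L$ and
$\Gamma\lambda^3=O(m\sqrt L)=o(s^{3/2})$, which gives \eqref{eq:lambda}. In both
cases \eqref{eq:setting} holds, and eventually $0\le\log(n_0/N)\le L=o(s)$.

Fix matrices $U_k,V_k$ that satisfy the conclusion of
Theorem~\ref{thm:hereditary} and whose rows all have squared norm at most
$(1+o(1))b$. The latter event has probability $1-o(1)$ by the chi-square tail
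bound, since $\log n=o(b)$. Define
\[
M=\diag\bigl(U_1V_1^\top/b,\dots,U_rV_r^\top/b\bigr).
\]
Placing the blocks in orthogonal subspaces shows that $\gamma_2(M)\le1+o(1)$.
Rescaling $M$, and padding it with fewer than $r$ zero rows and columns, costs
only a factor $1-o(1)$ in a lower bound. So it suffices to treat $M$ itself.

\paragraph{Step 2: passing to a submatrix.}
Let $\rank\widetilde M\le m$, and put $D=\widetilde M-M$. Each of the $r^2$
blocks $D_{kl}$ has rank at most $m+b\le2m$. We select $N$ rows in each row
group and $N$ columns in each column group so that the restricted blocks satisfy
\begin{align}\label{eq:restricted}
\|\bar D_{kl}\|_p\le\eta_{kl},\quad
\gamma_2(\bar D_{kl})\le\Gamma\eta_{kl},\quad\text{where }
\eta_{kl}=\|D_{kl}\|_p/(1-\delta).
\end{align}

For $p=\infty$, apply Lemma~\ref{lem:rect} to the rescaled blocks one after
another, each time within the surviving rows and columns. Every group shrinks at
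most $r$ times, so it keeps at least $2^{-r}e^{-2\delta L/5}n_0\ge N$ indices.
Keep exactly $N$ of them. Together with (F1), this gives \eqref{eq:restricted}.

For $p<\infty$, the singular value decomposition writes
$(D_{kl})_{ij}=\ip{f_i}{g_j}$ with
\[
\avg_i|f_i|^2=\avg_j|g_j|^2=\|D_{kl}\|_*/n_0\le\sqrt{2m}\,\|D_{kl}\|_p .
\]
Delete the rows with $|f_i|^2>\Gamma\|D_{kl}\|_p$, and likewise the columns.
Each block removes at most a fraction $\delta/r$ of a group, so at least $N$
indices survive in every group. Keep exactly $N$ of them. The normalized
$p$-norm of a block grows by a factor of at most
$(1-\delta)^{-2/p}\le(1-\delta)^{-1}$, which gives \eqref{eq:restricted}.

\paragraph{Step 3: rank against trace.}
Let $U_k',V_k'$ be given by Theorem~\ref{thm:hereditary} for the selected
indices. Let $W_{kl}$ be the restricted blocks of $\widetilde M$, and define the
$d\times d$ matrix $T$ with blocks
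\[
T_{kl}=\frac b{N^2}U_k'^\top W_{kl}V_l'
=\mathbf1_{k=l}\,\frac{U_k'^\top\bar U_k\bar V_k^\top V_k'}{N^2}
+\frac b{N^2}U_k'^\top\bar D_{kl}V_l' .
\]
It is a submatrix of $\widetilde M$ multiplied by a block-diagonal matrix on
each side, so $\rank T\le m$. Put $\lambda'=\lambda/(1+3\delta)$. By
\eqref{eq:good}, \eqref{eq:signal} and \eqref{eq:restricted}, we can subtract a
matrix of rank at most $2s$ from each block and obtain $I_d+H$, where
\[
\rank(I_d+H)\le m(1+2/r),\qquad
\|H_{kl}\|_F\le b\,\eta_{kl}/\lambda'+o(\sqrt b).
\]
Let $\eta=\|D\|_p/(1-\delta)$, which is the normalized $p$-norm of the
$r\times r$ matrix $(\eta_{kl})$. H\"older's inequality gives
$\sum_{kl}\eta_{kl}^2\le r^2\eta^2$ and $\sum_k\eta_{kk}\le r^{1+1/p}\eta$.
Using $|\tr H_{kk}|\le\sqrt b\,\|H_{kk}\|_F$, we get
\begin{align*}
\tr(I_d+H)&\ge d\bigl(1-o(1)-\sqrt b\,r^{1/p}\eta/\lambda'\bigr),\\
\|I_d+H\|_F&\le(1+o(1))\sqrt d+d\,\eta/\lambda' .
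\end{align*}
Put $\chi=\eta\sqrt m/\lambda'$. The choice of $\theta$ gives
$\sqrt{b/m}\,r^{1/p}\le r^{-\theta/2}$ and $\sqrt{m/d}\to r^{-\theta/2}$. So the
first inequality in \eqref{eq:elementary}, divided by $d$, yields
\[
1-o(1)-r^{-\theta/2}\chi\le\sqrt{1+2/r}\,\bigl(r^{-\theta/2}+\chi\bigr).
\]
Solving for $\chi$ gives, uniformly in $\widetilde M$,
\[
\|\widetilde M-M\|_p\ge
\left(\frac{1-\sqrt{1+2/r}\;r^{-\theta/2}}{\sqrt{1+2/r}+r^{-\theta/2}}-o(1)\right)
\frac{1-\delta}{1+3\delta}\cdot\frac{\lambda}{\sqrt m}.
\]
Since $r$ can be arbitrarily large and $\delta$ arbitrarily small, both lower
bounds follow.

\paragraph{Step 4: the upper bound in (a).}
Let $M$ be as in \eqref{eq:table}, and let $K$ be the convex hull of the vectors
$\pm y_j$. Put $t=\sqrt{2(L+\log L)}$ and
$\mathcal C=\{z:\max_j|\ip z{y_j}|\le t\}$. By (F4),
\[
\Prb[w\in\mathcal C]\ge(1-e^{-t^2/2})^n\ge e^{-2m/L}.
\]
So (F3) and Jensen's inequality give $\E\dist(w,\mathcal C)\le\sqrt{8m/L}$.

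Fix $\delta>0$, put $\epsilon=(1+\delta)t/\sqrt m$, and let $T_0$ be the set of
unit vectors in $\epsilon^{-1}K$. For $z\in T_0$ we have
$\ip wz\le t/\epsilon+\dist(w,\mathcal C)$, and the expectation of the right
side is eventually below $\sqrt{m-1}$. By (F5), some matrix $G$ with $m$ rows
has $\ker G\cap T_0=\emptyset$. (If $T_0$ is empty, any $G$ will do.) Thus
$|z|\le\epsilon$ on $K\cap\ker G$. By linear programming duality,
\[
\min_{f\in\R^m}\max_j|\ip{x_i-G^\top f}{y_j}|
=\max_{z\in K\cap\ker G}\ip{x_i}z\le\epsilon .
\]
Take a minimizer as $f_i$, and put $g_j=Gy_j$. Since $t\sim\sqrt{2L}$ and
$\delta$ is arbitrary, this proves the upper bound in (a).

\paragraph{Step 5: the upper bound in (b).}
Let $k=\lceil\sqrt m\,\rceil$, and let $\Pi$ project onto the top $k$
eigenvectors of $\avg_jy_jy_j^\top$, or onto all of them if there are fewer. Put
$x_i'=x_i-\Pi x_i$, $y_j'=y_j-\Pi y_j$ and $\rho_{ij}=\ip{x_i'}{y_j'}$. The
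remaining eigenvalues are at most $1/k$, so $\avg_{ij}\rho_{ij}^2\le1/k$. Let
$\Phi$ have $m-k$ rows and independent uniform entries $\pm(m-k)^{-1/2}$, and
set
\[
\widetilde M_{ij}=\ip{\Pi x_i}{\Pi y_j}+\ip{\Phi x_i'}{\Phi y_j'} .
\]
This matrix has rank at most $m$. Its error at $(i,j)$ is the mean of $m-k$
independent copies of the centered Rademacher chaos
\[
Y=\ip\sigma{x_i'}\ip\sigma{y_j'}-\rho_{ij}
=\sum_{a\ne c}x'_{ia}y'_{jc}\,\sigma_a\sigma_c ,
\]
where $\sigma$ is a vector of independent uniform signs. Expanding the square
gives $\E Y^2\le1+\rho_{ij}^2$. By the Cauchy--Schwarz and Khintchine
inequalities, $\|Y\|_{2p}$ is bounded by a constant that depends only on $p$.
By the Marcinkiewicz--Zygmund inequality, so is the $L_{2p}$ norm of
$\sqrt m\,(\widetilde M_{ij}-M_{ij})$. Lyapunov's central limit theorem and
uniform integrability now give, uniformly over all choices of vectors,
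\[
m^{p/2}\,\E|\widetilde M_{ij}-M_{ij}|^p\le c_p^p(1+\rho_{ij}^2)^{p/2}+o(1).
\]
As $|\rho_{ij}|\le1$ and $\avg_{ij}\rho_{ij}^2\to0$, the right side averages to
$c_p^p+o(1)$. Hence some realization of $\Phi$ has
$\|\widetilde M-M\|_p\le(1+o(1))c_p/\sqrt m$.\qed

\end{document}
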